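# How Many Synthetic Datasets Does It Take to Reduce the Conservatism of Wasserstein Robust Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein ball that reliably contains the law of $N$ samples in dimension $n$ overestimates the risk by order $N^{-1/n}$ in the worst case. A recent proposal intersects this ball with a second one, centered at synthetic data. We determine what intersections of $K$ balls can achieve when the synthetic data are generated from the training set alone and the intersection must contain the true distribution.

Two type-1 balls never improve the rate, whatever the generator and the radii. For the $\ell_1$ transport cost, three balls improve it by a power of $N$. With $K$ balls, the optimal exponent for adversarial logistic regression is $\min\{\log 2K,n\}/n$, up to absolute constants. In particular, a number of balls independent of $N$ removes the dimension from the exponent. For losses with $s\le n/4$ derivatives, a number independent of both $N$ and $n$ comes arbitrarily close to the best exponent of any ambiguity set.

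## 1 Introduction

Distributionally robust optimization (DRO) minimizes the worst expected loss over an ambiguity set. If the set contains the true distribution $\mathbb P^0$, the worst-case value bounds the true risk for every loss at once. For a Wasserstein ball, this guarantee requires a radius of order $N^{-1/n}$, which makes the bound very loose.

The paper *Can Synthetic Data Reduce Conservatism of Distributionally Robust Adversarial Training?* (Anonymous; later version by Selvi et al., 2024) proposes to intersect the ball with another one around synthetic data. It argues that synthetic data indicate the direction in which $\mathbb P^0$ lies. Its guarantee assumes a known distance between the generator and $\mathbb P^0$, and it does not quantify how much conservatism is removed.

We ask: *can the geometry of intersection alone, with no information beyond the training set, reduce conservatism?* The answer depends on the number of balls. Our contributions are:

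- Two balls have the same minimax conservatism $N^{-1/n}$ as one (Theorem 1). Three balls achieve $N^{-2/(n+2\lceil n/3\rceil)}$, roughly $N^{-6/(5n)}$ (Theorem 2).
- For $s$-smooth losses, $2(6/\gamma)^{2s}$ balls around rounded copies of the training set achieve $N^{-(1-\gamma)\min\{s/n,1/4\}}$ (Theorem 3).
- No rule with $K$ balls beats $N^{-2(\log_2K+2)/n}$, even for one fixed logistic loss (Theorem 4). This identifies the optimal exponent up to absolute constants (Corollary 1).
- The improvement also holds for Euclidean type-2 balls. No continuous transport cost allows a rate better than $N^{-K/n}$ on smooth losses (Theorem 5).

All proofs are in Appendix B.

## 2 Problem setting and preliminaries

**Ambiguity sets.** Let $n\ge3$ and $\Xi=\mathbb R^n\times\{-1,+1\}$, with metric
$$d(\xi,\xi')=\|x-x'\|_q+\kappa\mathbb 1[y\ne y'],\qquad\kappa>0.$$
We take $q=1$ unless stated otherwise. Write $\mathrm W$ for the type-1 Wasserstein distance and $\mathfrak B_\varepsilon(\mathbb P)$ for its closed balls. The features of $\mathbb P^0$ lie in $[0,1]^n$, and nothing else is assumed about it. The empirical distribution of $N\ge2$ i.i.d. samples is $\mathbb P_N$.

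**Losses.** Let $L(z)=\log(1+e^{-z})$. Under an $\ell_p$ attack of size $\alpha\ge0$, the logistic loss becomes
$$\ell^\alpha_\beta(x,y)=L(y\beta^\top x-\alpha\|\beta\|_{p^\star})$$
(Anonymous, Lemma 1). Put $\mathcal L_\alpha=\{\ell^\alpha_\beta:\|\beta\|_\infty\le1\}$.

Let $\mathcal F_s$ consist of the losses with $|\ell(0,\pm1)|\le1$ whose partial derivatives in $x$ of orders $1,\dots,s$ are continuous and bounded by 1. For every $s$, a constant multiple of $\mathcal F_s$ contains $\mathcal L_\alpha$.

**Definition 1.** A *$K$-ball rule* measurably maps the training set and an independent random seed to distributions $\widehat{\mathbb P}_1,\dots,\widehat{\mathbb P}_K$ and radii $\varepsilon_1,\dots,\varepsilon_K$. Its ambiguity set is $\mathfrak A=\bigcap_k\mathfrak B_{\varepsilon_k}(\widehat{\mathbb P}_k)$.

A center may be $\mathbb P_N$, or any amount of output from any generator fitted to the training set. If the generator sees further real samples, these count toward $N$.

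**Definition 2.** Fix $\eta\in(0,1/4]$. The *minimax conservatism* $\Gamma_N(K,\mathcal L)$ is the infimum of those $r$ for which some $K$-ball rule satisfies, for every $\mathbb P^0$ and with probability at least $1-\eta$,
$$\mathbb P^0\in\mathfrak A\quad\text{and}\quad\sup_{\mathbb Q\in\mathfrak A}\mathbb E_{\mathbb Q}\ell\le\mathbb E_{\mathbb P^0}\ell+r\quad\forall\ell\in\mathcal L.\tag{1}$$

On this event, the optimal DRO value bounds the true risk of its minimizer, and it exceeds the best true risk in $\mathcal L$ by at most $r$.

Constants $c,C>0$ may depend on all fixed parameters, including $n$, but not on $N$ or $\mathbb P^0$. Lower bounds are asserted for all sufficiently large $N$.

## 3 Two balls versus three

**Theorem 1.** *For every $q\in[1,\infty]$ and $\alpha\ge0$,*
$$cN^{-1/n}\le\Gamma_N(2,\mathcal L_\alpha)\le\Gamma_N(1,\mathcal L_\alpha)\le CN^{-1/n}.$$

The reason is that mass can move toward the first center in one region and toward the second center in another. The two moves pay for each other.

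A pair of balls can nevertheless constrain a histogram tightly. Partition $\mathbb R^n$ into half-open boxes with sides $h_1,\dots,h_n$, where each $1/h_i$ is an integer. Shift this grid by a uniform random vector in $[0,1)^n$. Let $Tx$ be the center of the box containing $x$, and let $\omega_i(x_i)$ be the distance from $x_i$ to the nearest boundary in coordinate $i$. For $0<\rho\le\min_ih_i/2$, set
$$v_i=h_i/2-\rho,\qquad G=\mathbb E_{\mathbb P_N}\sum_i(\rho-\omega_i(x_i))_+ .$$
The mean of $G$ over the shift is $\sum_i\rho^2/h_i$.

**Lemma 1.** *Form two synthetic datasets $\widehat{\mathbb P}^\pm$ by replacing each training point $(x,y)$ with $(Tx\pm v,y)$. For $\delta\ge0$, give them radii $\varepsilon^\pm=\mathbb E_{\mathbb P_N}\|x-Tx\mp v\|_1+\delta$. Every $\mathbb Q$ in both balls has a coupling $(\xi,\xi')$ with $\mathbb P_N$ such that*
$$\mathbb E\Big[\rho\sum_i\frac{|(Tx-Tx')_i|}{h_i}+\kappa\mathbb 1[y\ne y']\Big]\le G+\delta .$$

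Each ball is large, but the two are nearly tangent. Their intersection permits movement inside boxes and very little movement between them. Three datasets can supply such a pair for every coordinate while each keeps a third of the coordinates intact.

**Theorem 2.** *For $n\ge7$, $\ \Gamma_N(3,\mathcal F_2)\le CN^{-2/(n+2\lceil n/3\rceil)}$.*

This exponent exceeds $1/n$. Hence three is exactly the number of balls needed to improve the rate for $\mathcal L_\alpha$.

## 4 Reducing conservatism with many synthetic datasets

A histogram with at most $N$ boxes cannot resolve all coordinates below scale $N^{-1/n}$. A smooth loss, however, is close to a sum of step functions on grids of different shapes, as in Smolyak's sparse grids. We use one pair of balls for each shape.

**Construction.** Let $1\le s\le n/2$, $\nu=\max\{n/s,4\}$ and $r_N=N^{-1/\nu}$. Split the coordinates as evenly as possible into $2s$ groups. Their sizes satisfy $n_l\le n/s$.

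Fix an integer $b\ge2$. For $j\in\{0,1,\dots\}^{2s}$, grid $j$ has side $b^{-j_l}$ in group $l$. All grids share one random shift. Let $h_{(j)}$ be the smallest of the $2s$ numbers $b^{-j_l}$, and let $a_j$ be the product of the $s$ smallest. For each $j$ in $\mathcal J=\{j:a_j\ge r_N\}$, take the two balls of Lemma 1 with
$$\theta_j=\frac{r_N}{a_j},\qquad\rho_j=\frac{\theta_jh_{(j)}}2,\qquad\delta_j=\frac{C_0|\mathcal J|}{\eta}\theta_j^2h_{(j)},\tag{2}$$
where $C_0=C_0(n,\kappa)$ is sufficiently large.

**Theorem 3.** *Let $1\le s\le n/2$ and $\gamma\in(0,1)$. If $K\ge2(6/\gamma)^{2s}$, then*
$$\Gamma_N(K,\mathcal F_s)\le CN^{-(1-\gamma)\min\{s/n,\,1/4\}}.$$
*With $O(\log^{2s}N)$ balls, the bound is $CN^{-\min\{s/n,1/4\}}\log^{4s}N$.*

Taking $s=\lceil n/4\rceil$ gives the rate $N^{-(1-\gamma)/4}$ for adversarial logistic regression. For $s\le n/4$, the following standard bound shows that Theorem 3 is nearly optimal among all ambiguity sets.

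**Proposition 1.** *Suppose a rule outputs sets of arbitrary form and satisfies (1) with probability at least $1-\eta$ for every $\mathbb P^0$. Then $r\ge cN^{-s/n}$ if $\mathcal L=\mathcal F_s$, and $r\ge cN^{-1/2}$ if $\mathcal L=\mathcal L_\alpha$.*

**The number of balls is necessary.** Theorem 3 uses exponentially many balls in $s$. No generator avoids this, even if it knows the loss in advance.

**Theorem 4.** *Let $\beta=(1,\dots,1)$. For every $K\ge1$,*
$$\Gamma_N(K,\{\ell^\alpha_\beta\})\ge cN^{-2(\log_2K+2)/n}.$$

**Corollary 1.** *Let $e(K,n)$ be the supremum of the $e$ with $\Gamma_N(K,\mathcal L_\alpha)=O(N^{-e})$. There are absolute constants $c_*,C_*>0$ such that, for all $K\ge1$ and $n\ge3$,*
$$c_*\frac{\min\{\log2K,\,n\}}n\le e(K,n)\le C_*\frac{\min\{\log2K,\,n\}}n .$$

Thus, for $K\le2^n$, intersecting $K$ balls gives the rate that one ball would give with $N^{\Theta(\log2K)}$ real samples.

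## 5 Other transport costs

**Theorem 5.**

*(a) Consider unlabeled data and type-2 Wasserstein balls for the Euclidean norm. For $s,\gamma$ as in Theorem 3 and $K\ge n+(6/\gamma)^{2s}$,*
$$\Gamma_N(K,\mathcal F_s)\le CN^{-(1-\gamma)\min\{s/n,1/8\}}.$$

*(b) For balls defined by any continuous nonnegative transport cost, and for all $K$ and $s$, $\ \Gamma_N(K,\mathcal F_s)\ge cN^{-K/n}$.*

## 6 Related work

Intersections of Wasserstein balls appear in Taskesen et al. (2021), Awasthi et al. (2022), Selvi et al. (2024) and Rychener et al. (2024); see also Şen et al. (2026) on data fusion in DRO. These works combine different data sources and study computation and coverage. We know of no earlier result in which intersection improves the rate without additional information.

The single-ball rate goes back to Dudley (1969); see Fournier & Guillin (2015) and Singh & Póczos (2018). Earlier remedies change the problem. Blanchet et al. (2019) and Gao (2023) use radii near $N^{-1/2}$ for restricted loss classes, and their balls need not contain $\mathbb P^0$. Staib & Jegelka (2019) replace transport with a kernel distance. Chaouach et al. (2023) assume independent components. Bounds like Proposition 1 are known from distribution estimation (Liang, 2021).

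We borrow sparse grids from Smolyak (1963), the multiscale transport bound from Weed & Bach (2019) and their predecessors, and the cube lemma from Szemerédi (1969). The staircase functions in our proofs resemble the inner functions of Kolmogorov (1957).

## 7 Conclusion

Synthetic data with no new information can reduce conservatism by a power of $N$. For the $\ell_1$ cost this takes at least three balls, and the exponent then grows logarithmically in their number. Theorem 1 does not exclude gains from two balls through constants, external data, or radii that give up coverage.

Our constants grow quickly with $n$, so these are results about rates and not about performance at practical sample sizes. The exact value of $e(K,n)$ for $K\ge3$ remains open. So does the analogue of Theorem 3 for type-1 Euclidean balls.

# Supplementary materials

## A Notation and standard tools

We write $|B|$ for Lebesgue measure and $e_i$ for the coordinate vectors. The pushforward of $\mathbb P$ by a map $\Phi$ of the features is $\Phi\mathbb P$.

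**Multiscale bound.** Let $\mathbb P$ have features in $[-1,2]^n$. Take nested partitions into cubes of sides $t=t_0,2t_0,4t_0,\dots\le1$, and suppose at most $M(t)$ cubes of side $t$ carry mass. The empirical distribution $\mathbb P_N$ of $\mathbb P$ satisfies
$$\mathbb E\,\mathrm W(\mathbb P,\mathbb P_N)\le Ct_0+C\sum_tt\sqrt{M(t)/N}.\tag{3}$$
Indeed, match mass with equal labels inside cubes, starting from the smallest. By Cauchy–Schwarz, the expected mass left after scale $t$ is at most $\sqrt{2M(t)/N}$. Mass matched at the next step travels at most $Ct$. The term $Ct_0$ is absent if each smallest cube contains at most one feature point of the support. The same argument bounds $\mathbb E\,\mathrm W_2^2$, with the factors $t_0,t$ squared.

**Coverage.** If $\|x-\Phi x\|_1\le n$ for all $x$, the triangle inequality gives
$$\mathrm W(\mathbb P^0,\Phi\mathbb P_N)\le\mathbb E_{\mathbb P_N}\|x-\Phi x\|_1+Z_\Phi,\qquad\mathbb EZ_\Phi\le\frac n{\sqrt N}+\mathbb E\,\mathrm W(\Phi\mathbb P^0,\Phi\mathbb P_N),\tag{4}$$
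for a random variable $Z_\Phi\ge0$.

**Lipschitz bound.** For $\ell\in\mathcal F_1$, $x\in\mathbb R^n$ and $x'\in[-1,2]^n$,
$$|\ell(x,y)-\ell(x',y')|\le\|x-x'\|_1+C\,\mathbb 1[y\ne y'].\tag{5}$$

## B Proofs

### B.1 Proof of Lemma 1

First work in one coordinate and drop its index. Define
$$\tau(x)=\int_0^x\mathbb 1[\omega(u)<\rho]\,du,\qquad\varphi(x)=x-\tau(x).$$
Both functions are nondecreasing, so $|x-x'|=|\varphi(x)-\varphi(x')|+|\tau(x)-\tau(x')|$. For a cell center $z$, the function $\tau$ is constant on $[z-v,z+v]$. Hence, for $\varsigma=\pm1$,
$$|x-z-\varsigma v|\ge v+\varsigma(\varphi(z)-\varphi(x))+|\tau(x)-\tau(z)|.\tag{6}$$
Each boundary crossed on the way from $z$ to $x$ is preceded by an interval of length $\rho$ on which $\tau'=1$. Therefore
$$|\tau(x)-\tau(z)|\ge\rho|Tx-z|/h.\tag{7}$$
Since $|x-Tx|=h/2-\omega(x)$, we also have
$$|x-Tx-v|+|x-Tx+v|=2v+2(\rho-\omega(x))_+.\tag{8}$$

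By (8), $\varepsilon^++\varepsilon^-=2\|v\|_1+2G+2\delta$. Take optimal couplings of $\mathbb Q$ with $\widehat{\mathbb P}^+$ and $\widehat{\mathbb P}^-$, and lift each to a coupling with $\mathbb P_N$. Apply (6) and (7) in every coordinate with $z=Tx'$, take expectations, and add the two resulting inequalities.

The $\varphi$ terms cancel because the two couplings have the same marginals. The two expectations in the lemma therefore sum to at most $2G+2\delta$, and one of them is at most $G+\delta$. ∎

### B.2 Proof of Theorem 2

Split the coordinates into groups $I_1,I_2,I_3$ of size at most $m=\lceil n/3\rceil\ge3$, with indices taken modulo 3. Use a randomly shifted cubic grid with $1/h=\lceil N^{1/(n+2m)}\rceil$. Put $\rho=h^2$ and $v=h/2-\rho$.

The map $\Phi_k$ keeps the coordinates in $I_k$. It replaces those in $I_{k+1}$ by $(Tx)_i+v$ and those in $I_{k+2}$ by $(Tx)_i-v$. Ball $k$ has center $\Phi_k\mathbb P_N$ and radius $\mathbb E_{\mathbb P_N}\|x-\Phi_kx\|_1+\delta$.

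*Coverage.* For $\Phi_k\mathbb P^0$ we may take $M(t)=Ct^{-n}$ when $t\ge h$, and $M(t)=Ch^{-n}(h/t)^m$ when $t\le h$. Use (3) with $t_0=h^3$ and $N^{-1/2}\le Ch^{n/2+m}$.

The terms with $t\le h$ are at most $Ct(h^3/t)^{m/2}$, and they sum to $O(h^3)$ because $m\ge3$. The remaining terms sum to $O(h^{m+1})$. By (4) and Markov's inequality, $\delta=Ch^3$ gives $\mathbb P^0\in\mathfrak A$ with probability at least $1-\eta/2$. Also $\mathbb EG=nh^3$, so $G\le Ch^3$ with probability at least $1-\eta/2$. Assume both events.

*Conservatism.* Let $\mathbb Q\in\mathfrak A$, and lift its three optimal couplings to $\mathbb P_N$. Each coordinate is rounded once with each sign. The cancellation in B.1 therefore gives
$$\sum_{k=1}^3\mathbb E^{(k)}\Big[\sum_{i\in I_k}|x_i-x_i'|+\sum_{i\notin I_k}|\tau_i(x_i)-\tau_i((Tx')_i)|+\kappa\mathbb 1[y\ne y']\Big]\le2G+3\delta\le Ch^3.\tag{9}$$

Let $\sigma_i=\tau_i/(2h)+\text{const}$, normalized to fix every cell center. This is possible because $\tau_i$ increases by $2h^2$ per cell. The map $\sigma_i$ is $1/(2h)$-Lipschitz and satisfies $|\sigma_i(u)-u|\le h/2$.

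Let $S_k$ apply $\sigma_i$ to the coordinates outside $I_k$, and let $S_0$ apply it to all coordinates. By (5) and (9), each of the four numbers $\mathbb E_{\mathbb Q}\ell(S_kx,y)$ is within $Ch^2$ of a number independent of $\mathbb Q$. For $S_0$, use the first coupling.

Finally, $x-S_0x=\sum_{k=1}^3(S_kx-S_0x)$. Taylor expansion at $S_0x$ gives
$$\ell(x,y)=\sum_{k=1}^3\ell(S_kx,y)-2\ell(S_0x,y)+O(h^2).$$
The expected losses under any two members of $\mathfrak A$ thus differ by at most $Ch^2$. ∎

### B.3 Proof of Theorem 3

Constants in Steps 1–3 do not depend on $b$ or $|\mathcal J|$. Put $\Lambda=2\log_b(1/r_N)$ and $|j|=\sum_lj_l$. The $s$ largest entries of $j$ sum to at least $|j|/2$, so $a_j\le b^{-|j|/2}$. Consequently
$$|\mathcal J|\le\binom{\lfloor\Lambda\rfloor+2s}{2s},\qquad\sum_{j\notin\mathcal J}a_j\le r_N\sum_j\min\{1,b^{(\Lambda-|j|)/2}\}\le C(1+\Lambda)^{2s}r_N.\tag{10}$$

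*Step 1: coverage.* Fix $j\in\mathcal J$ and write $h=h_{(j)}$ and $\theta=\theta_j\le1$. For $t\in[h,1]$, let
$$u_l=\max\{b^{-j_l},t\},\qquad M(t)=\prod_lu_l^{-n_l}.$$
The centers of the boxes meeting $[0,1]^n$ occupy at most $4^nM(t)$ cubes of side $t$.

Let $a(t)$ be the product of the $s$ smallest $u_l$. The weights $sn_l/n$ lie in $[0,1]$ and sum to $s$, which gives $a(t)\le M(t)^{-s/n}$. In passing from $a_j$ to $a(t)$, the smallest factor rises from $h$ to $t$ and no factor falls. Hence $a(t)\ge a_jt/h$, and
$$\frac{M(t)}N\le\Big(\frac{r_N}{a(t)}\Big)^\nu\le\Big(\frac{\theta h}t\Big)^\nu.\tag{11}$$
Since $\nu\ge4$, inequality (3) with $t_0=h$ and no residual term yields
$$\mathbb E\,\mathrm W(T_j\mathbb P^0,T_j\mathbb P_N)\le C\sum_t\frac{\theta^2h^2}t\le C\theta^2h.$$
Translating both measures by $\pm v$ leaves this distance unchanged. At $t=1$, (11) also gives $N^{-1/2}\le\theta^2h$. By (2), (4) and Markov's inequality, all $2|\mathcal J|$ balls contain $\mathbb P^0$ with probability at least $1-\eta/2$.

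Moreover, $\mathbb E[G_j/\rho_j]\le n\theta_j/2$. With probability at least $1-\eta/2$ we therefore have
$$\sum_{j\in\mathcal J}a_j\frac{G_j+\delta_j}{\rho_j}\le C|\mathcal J|^2r_N.\tag{12}$$

*Step 2: decomposition of the loss.* Let the operator $E^l_k$ evaluate a function after replacing group $l$ by its cell center at side $b^{-k}$. Set $E^l_{-1}=0$ and
$$\Delta_j=\prod_{l=1}^{2s}(E^l_{j_l}-E^l_{j_l-1}).$$
The grids are nested, so $\Delta_j\ell$ depends only on $(T_jx,y)$.

For $j\ne0$, choose the $s$ groups with the largest positive $j_l$, or all groups with positive $j_l$ if there are fewer. The difference in group $l$ moves each of its coordinates by at most $b^{1-j_l}$. Integrate one derivative in each chosen group, and bound every other factor by 2 in the supremum norm. This gives
$$\|\Delta_j\ell\|_\infty\le Cb^sa_j\qquad(j\ne0).\tag{13}$$
The sum of $\Delta_j\ell$ over $\{0,\dots,k\}^{2s}$ telescopes to $\ell(T_{(k,\dots,k)}x,y)$. Thus $\ell=\sum_j\Delta_j\ell$, with absolute convergence.

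*Step 3: conservatism.* Let $\mathbb Q\in\mathfrak A$ and $j\in\mathcal J$. Under the coupling of Lemma 1, the box or the label differs with probability at most $C(G_j+\delta_j)/\rho_j$. By (13),
$$|\mathbb E_{\mathbb Q}\Delta_j\ell-\mathbb E_{\mathbb P_N}\Delta_j\ell|\le Cb^sa_j\frac{G_j+\delta_j}{\rho_j}.$$
For $j=0$, the same bound follows from Lemma 1 and (5). Sum over $\mathcal J$ using (12), and bound the remaining terms by (10) and (13):
$$\sup_{\mathbb Q\in\mathfrak A}\ \sup_{\ell\in\mathcal F_s}|\mathbb E_{\mathbb Q}\ell-\mathbb E_{\mathbb P_N}\ell|\le Cb^s(1+\Lambda)^{4s}r_N.$$
Since $\mathbb P^0\in\mathfrak A$, condition (1) holds with twice this bound.

*Step 4: choice of $b$.* Take $b=\lceil r_N^{-\gamma/s}\rceil$. Then $b^s\le2^sr_N^{-\gamma}$ and $\Lambda\le2s/\gamma$. By (10), $|\mathcal J|\le(e(1+1/\gamma))^{2s}\le(6/\gamma)^{2s}$, which proves the first claim. Taking $b=2$ proves the second. ∎

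### B.4 A lemma for the lower bounds

In the lower bounds we identify $x$ with $(x,+1)$. Coordinates and norms of a point of $\Xi$ refer to its features.

**Lemma 2.** *Let $r>\Gamma_N(K,\mathcal L)$. There are $K$ balls with intersection $\mathfrak A$, random variables $X\in[0,1]^n$ and $Y_k\sim\widehat{\mathbb P}_k$, and a finite set $S$, such that:*

1. *$\mathbb E\,d(X,Y_k)\le\varepsilon_k$ for every $k$.*
2. *$\sup_{\mathbb Q\in\mathfrak A}\mathbb E_{\mathbb Q}\ell\le\mathbb E\ell(X)+r$ for every $\ell\in\mathcal L$.*
3. *The measure $\mu(B)=\Pr[X\in B\setminus S]$ satisfies $|B|/2-N^{-1/2}\le\mu(B)\le2|B|$ for Borel $B\subseteq[0,1]^n$.*
4. *Given $X$, the $Y_k$ are independent, and the law of $Y_k$ is at most $2N\widehat{\mathbb P}_k$.*

*Proof.* Let $Z$ consist of $2N$ independent uniform points of the cube, and let $\mathbb P^0=\mathbb P_Z$ be uniform on them. Draw the training set by sampling indices, and apply a rule attaining $r$.

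We can fix the seed, the indices and the sampled points so that the event $E$ in (1) has conditional probability at least $1/2$. The balls are now fixed. Let $S$ be the set of sampled points. The other $u\in[N,2N]$ points remain independent and uniform.

For $Z\in E$, choose optimal couplings $\pi_k^Z$ of $\mathbb P_Z$ and $\widehat{\mathbb P}_k$, measurably in $Z$ (Villani, 2009, Corollary 5.22). Every atom of $\mathbb P_Z$ has mass at least $1/(2N)$, so $\pi_k^Z\le2N\,\mathbb P_Z\otimes\widehat{\mathbb P}_k$.

Give $(X,Y_k)$ the law $\mathbb E[\pi_k^Z\mid E]$, and make the $Y_k$ conditionally independent given $X$. Averaging over $E$ gives properties 1, 2 and 4.

The number of unsampled points in $B$ has mean $u|B|$ and mean absolute deviation at most $\sqrt u/2$. Its mean given $E$ therefore lies between $u|B|-\sqrt u$ and $2u|B|$. Dividing by $2N$ gives property 3. ∎

The proof applies to any continuous nonnegative cost in place of $d$. For a measurable family of sets $B_y\subseteq[0,1]^n$, properties 3 and 4 give
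$$\Pr[X\in B_{Y_k}\setminus S]\le4N\sup_y|B_y|.\tag{14}$$

### B.5 Proof of Theorem 1

The upper bound follows from (3) with $t_0=N^{-1/n}$, inequality (5), and equivalence of norms.

For the lower bound, apply Lemma 2 with $K=2$. Let $c_\alpha=\min_{|z|\le1+\alpha}L''(z)>0$ and $w=c_\alpha/(4n)\le1/16$. Let $U_0$ be the cube of side $w$ centered at $o=(1/2,\dots,1/2)$, and put $U_{i,\varsigma}=U_0-\varsigma e_i/4$ for $\varsigma=\pm1$.

Take $t=c_1N^{-1/n}\le w/2$ with $c_1$ small. By property 3 and (14), for each of these cubes $U$ and for $k=1,2$,
$$\Pr[X\in U,\ \|Y_k-X\|_q\ge t]\ge w^n/4.$$
Let $V_k=(Y_k-X)/\|Y_k-X\|_q$. A unit vector has a coordinate of magnitude at least $1/n$. So for some $(i,\varsigma)$, both events
$$F_1=\{X\in U_0,\ \|Y_1-X\|_q\ge t,\ \varsigma V_{1,i}\ge1/n\},\qquad F_2=\{X\in U_{i,\varsigma},\ \|Y_2-X\|_q\ge t\}$$
have probability at least $p_0=w^n/(8n)$. They are disjoint. Use an independent coin to shrink each to probability exactly $p_0$.

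Set $X'=X+tV_k$ on $F_k$, and $X'=X$ elsewhere. On $F_1$, the distance to $Y_1$ falls by $t$ and the distance to $Y_2$ rises by at most $t$. On $F_2$ the roles are reversed. Hence the law of $X'$ lies in $\mathfrak A$.

The losses $\ell^\alpha_{e_i}$ and $\ell^\alpha_{-e_i}$ depend only on $x_i$ and have derivatives of opposite signs. Some convex combination $f$ of them therefore has $f'(1/2-\varsigma/4)=0$. On $[0,1]$ it satisfies $c_\alpha\le f''\le1/4$.

Along the moves made on $F_1$ we have $\varsigma f'\ge c_\alpha/8$. Along those made on $F_2$ we have $|f'|\le w/4$. Property 2 now gives
$$r\ge\mathbb Ef(X_i')-\mathbb Ef(X_i)\ge p_0t\Big(\frac{c_\alpha}{8n}-\frac w4\Big)\ge cN^{-1/n}.\qquad∎$$

### B.6 Proof of Theorem 4

Apply Lemma 2 to $f=\ell^\alpha_\beta$, and let $D=\lfloor\log_2K\rfloor+2$. Every $D$th-order partial derivative of $f$ equals $L^{(D)}(\sum_ix_i-\alpha\|\beta\|_{p^\star})$. This function is analytic and not identically zero. So there is a fixed closed cube $U\subseteq[0,1]^n$ on which it has one sign and magnitude at least $c$.

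We will find a $D$th-order difference of $f$ that has steps of order $N^{-2/n}$ and value $O(r)$.

*Step 1: duality.* Consider
$$\mathbb E_{\mathbb Q}f-\sum_k\big(\mathbb E_{\mathbb Q}\psi_k-\mathbb E\psi_k(Y_k)-\lambda_k\varepsilon_k\big).$$
Here $\mathbb Q$ ranges over the weakly compact convex set of distributions on $[0,1]^n$. Each $(\lambda_k,\psi_k)$ ranges over the convex cone where $\lambda_k\ge0$ and $\psi_k:\Xi\to\mathbb R$ is $\lambda_k$-Lipschitz.

By Kantorovich duality, the infimum over these pairs is $\mathbb E_{\mathbb Q}f$ if $\mathbb Q\in\mathfrak A$, and $-\infty$ otherwise. The expression is affine in each argument and continuous in $\mathbb Q$, so the supremum and infimum can be exchanged (Fan, 1953). By property 2, after adding a constant to $\psi_1$, we obtain
$$\sum_k\psi_k\ge f\ \text{ on }[0,1]^n,\qquad\sum_k\big(\mathbb E\psi_k(Y_k)+\lambda_k\varepsilon_k\big)\le\mathbb Ef(X)+2r.$$
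Define the nonnegative quantities
$$g_0(x)=\sum_k\psi_k(x)-f(x),\qquad g_k=\psi_k(Y_k)+\lambda_kd(X,Y_k)-\psi_k(X).$$
Property 1 gives $\mathbb E[g_0(X)+\sum_kg_k]\le2r$.

*Step 2: each potential is nearly affine in half of the coordinates.* Let $t=c_1N^{-2/n}$, and let $A$ be a large constant. Call $(k,i,\varsigma)$ *flat at $x$* if
$$\psi_k(x+\varsigma te_i)+\lambda_kt-\psi_k(x)\le Ar.$$
The function $u\mapsto\psi_k(x+\varsigma ue_i)+\lambda_ku$ is nondecreasing. Flatness therefore implies
$$0\le\psi_k(x+\varsigma ue_i)+\lambda_ku-\psi_k(x)\le Ar\qquad(0\le u\le t).\tag{15}$$

Suppose that $\varsigma(Y_{k,i}-X_i)\ge t$. Since $q=1$, we have $d(X+\varsigma te_i,Y_k)=d(X,Y_k)-t$. The Lipschitz property then shows that $(k,i,\varsigma)$ is flat at $X$ whenever $g_k\le Ar$.

Let $H_0$ be the set of $x\in U$ such that $g_0(x)\le Ar$ and, for every $k$, at least $n/2$ coordinates have a flat sign at $x$. For fixed $y$, the points of the cube with more than $n/2$ coordinates within $t$ of those of $y$ have volume at most $2^n(2t)^{n/2}$. Markov's inequality and (14) give
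$$\mu(U\setminus H_0)\le2/A+4NK\,2^n(2t)^{n/2}.$$
Choose $A$ large and $c_1$ small, independently of $N$. Property 3 then gives $|H_0|\ge|U|/2$.

By pigeonholing, there is $H\subseteq H_0$ with $|H|\ge4^{-nK}|U|/2$ on which the set of flat triples is constant. Among any collection of indices $k$, some coordinate is flat for at least half. Greedy selection thus gives coordinates $i_1,\dots,i_D$, possibly repeated, such that every $k$ is flat throughout $H$ in one of them.

*Step 3: a parallelepiped in $H$.* We use a continuous form of the cube lemma. Let $B\subseteq[0,1]^n$ have measure $\zeta>0$, let $i$ be a coordinate, and put $M=\lceil4/\zeta\rceil$. The $M$ translates $B+(jt/M)e_i$, $0\le j<M$, have total measure at least 4 and lie in a box of volume at most 2. By Bonferroni's inequality, two of them overlap in measure at least $4/M^2$. Thus some $u\in[t/M,t]$ satisfies
$$|B\cap(B-ue_i)|\ge4/M^2.$$
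Start with $B=H$ and repeat this for $i_1,\dots,i_D$, each time replacing $B$ by the intersection. We obtain steps $u_1,\dots,u_D\in[ct,t]$ and a point $x$ such that all vertices $x+\sum_{l\in I}u_le_{i_l}$, $I\subseteq\{1,\dots,D\}$, lie in $H$.

*Step 4: the difference.* Let $\Delta$ denote the alternating sum over these vertices. The parallelepiped lies in $U$, so integrating the $D$th derivative gives
$$|\Delta f|\ge c\,u_1\cdots u_D\ge c\,t^D.$$

Fix $k$ and choose $l,\varsigma$ such that $(k,i_l,\varsigma)$ is flat on $H$. Apply (15) from the appropriate endpoint of each edge corresponding to step $l$. The increment of $\psi_k$ along every such edge is within $Ar$ of the same number, $-\varsigma\lambda_ku_l$. The other $D-1\ge1$ differences cancel this number, so $|\Delta\psi_k|\le2^DAr$.

Also $|\Delta g_0|\le2^DAr$. Since $f=\sum_k\psi_k-g_0$, we conclude that
$$c\,t^D\le2^D(K+1)Ar,$$
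that is, $r\ge cN^{-2D/n}$. ∎

### B.7 Proofs of Proposition 1 and Corollary 1

For $\mathcal F_s$, use the prior and the conditioning from Lemma 2, and let $X\sim\mathbb E[\mathbb P_Z\mid E]$. Property 3 holds regardless of the form of $\mathfrak A$, and $\mu$ has total mass at least $1/2$. Every $\mathbb P_Z$ with $Z\in E$ belongs to $\mathfrak A$. So for any fixed $Z\in E$,
$$\mathbb E\ell(X)\le\sup_{\mathbb Q\in\mathfrak A}\mathbb E_{\mathbb Q}\ell\le\mathbb E_{\mathbb P_Z}\ell+r.$$
Let $\chi$ be the indicator of the $2t$-neighborhood of the atoms of $\mathbb P_Z$ in the supremum norm, mollified at scale $t$. Then $\ell=ct^s(1-\chi)$ lies in $\mathcal F_s$ and vanishes on those atoms. Hence $r\ge ct^s(1/2-4N(6t)^n)$. Take $t$ to be a small multiple of $N^{-1/n}$.

For $\mathcal L_\alpha$, take two laws on $\{0,e_1\}$ that put masses $1/2$ and $1/2+cN^{-1/2}$ at $0$. For small $c$, their $N$-fold products are at total variation distance less than $1/2$. Since $\eta\le1/4$, some outcome satisfies (1) for both laws. The loss $\ell^\alpha_{e_1}$ then gives $r\ge cN^{-1/2}$. This proves Proposition 1.

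Theorem 4 and Proposition 1 give $e(K,n)\le\min\{2(\log_2K+2)/n,\,1/2\}$. Theorem 1 gives $e(K,n)\ge1/n$, which suffices for $K<288$. For $K\ge288$, apply Theorem 3 with $\gamma=1/2$ and $s=\min\{\lfloor\log_{144}(K/2)\rfloor,\lceil n/4\rceil\}$. This gives $e(K,n)\ge\frac12\min\{s/n,1/4\}$ and proves Corollary 1. ∎

### B.8 Proof of Theorem 5

**Part (a).** Use the grids of Section 4 with $\nu=\max\{n/s,8\}$ and $b=\lceil r_N^{-\gamma/s}\rceil$. Then $|\mathcal J|\le(6/\gamma)^{2s}$ is bounded. We take two families of balls.

*Marginal balls.* For each coordinate $i$, let $\widehat{\mathbb P}_i$ be the law of $nx_ie_i$ under $\mathbb P_N$. Give it squared radius $\mathrm W_2^2(\mathbb P_N,\widehat{\mathbb P}_i)+CN^{-1/2}$. Write $\mathbb Q^i$ for the $i$th marginal. Expanding squares gives
$$\mathrm W_2^2(\mathbb Q,\widehat{\mathbb P}_i)-\mathrm W_2^2(\mathbb P_N,\widehat{\mathbb P}_i)=(\mathbb E_{\mathbb Q}-\mathbb E_{\mathbb P_N})(\|x\|_2^2-nx_i^2)+n\mathrm W_2^2(\mathbb Q^i,\mathbb P_N^i).$$
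For $\mathbb Q=\mathbb P^0$, the right side has expected absolute value $O(N^{-1/2})$, because $\mathrm W_2^2\le\mathrm W_1$ on $[0,1]$. This gives coverage. Summing over $i$ cancels the first term, so every $\mathbb Q$ in these balls satisfies
$$\mathrm W_1(\mathbb Q^i,\mathbb P_N^i)\le\mathrm W_2(\mathbb Q^i,\mathbb P_N^i)\le CN^{-1/4}.\tag{16}$$

*Grid balls.* For $j\in\mathcal J$, write $T=T_j$, $h=h_{(j)}$, $\theta=\theta_j$ and $\rho=\theta h/2$. Take center $T\mathbb P_N$ and squared radius $\mathbb E_{\mathbb P_N}\|x-Tx\|_2^2+C\theta^2h^2$.

Every grid center $z$ satisfies $\|x-z\|_2^2\le\|x-Tx\|_2^2+2\|Tx-z\|_2^2$. By (3) and (11),
$$\mathbb E\,\mathrm W_2^2(T\mathbb P^0,T\mathbb P_N)\le C\theta^2h^2,\qquad N^{-1/4}\le\theta^2h^2.$$
Coverage follows from Markov's inequality.

Now let $\mathbb Q\in\mathfrak A$, and couple $x\sim\mathbb Q$ optimally with $z\sim T\mathbb P_N$. If $z_i\ne(Tx)_i$, then $(x_i-z_i)^2-(x-Tx)_i^2\ge2h\,\omega_i(x_i)$. Therefore
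$$\mathbb 1[z\ne Tx]\le\frac{\|x-z\|_2^2-\|x-Tx\|_2^2}{2h\rho}+\frac1\rho\sum_i(\rho-\omega_i(x_i))_+.$$
Both $\|x-Tx\|_2^2$ and the last sum are sums of 1-Lipschitz functions of single coordinates. By (16), their expectations under $\mathbb Q$ and $\mathbb P_N$ differ by at most $C\theta^2h^2$. Hence
$$\Pr[z\ne Tx]\le C\theta+G_j/\rho.$$

This is the estimate used in Step 3 of B.3 for $j\ne0$. For $j=0$, combine it with (16) and
$$\|Tx-z\|_1\le C\,\mathbb 1[z\ne Tx]+\sum_i\operatorname{dist}(x_i,[0,1]).$$
The rest of B.3 is unchanged.

**Part (b).** Apply Lemma 2 with the given cost, still written $d$, and put $Y=(Y_1,\dots,Y_K)$. Fix disjoint closed cubes $U_0,\dots,U_K$ in $[0,1]^n$. Let $m_j(Y)$ be a coordinatewise median of $X$ given $Y$ and $X\in U_j$. Properties 3 and 4 give
$$\Pr[X\notin S,\ \|X-m_j(Y)\|_\infty<t]\le2(2N)^K(2t)^n.$$
For $t=c_1N^{-K/n}$ with $c_1$ small, this is at most $\mu(U_j)/2$. So for each $j$, some coordinate $i_j$ satisfies
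$$\mathbb E\big[|X_{i_j}-m_j(Y)_{i_j}|\,\mathbb 1[X\in U_j]\big]\ge ct.$$

Let $w_j=\mathbb 1[X\in U_j]\operatorname{sign}(X_{i_j}-m_j(Y)_{i_j})$. At ties, choose the sign in $[-1,1]$ so that $\mathbb E[w_j\mid Y]=0$. Then $\mathbb E[w_jX_{i_j}]\ge ct$.

The $K$ linear equations $\sum_jz_j\mathbb E[w_jd(X,Y_k)]=0$ in $K+1$ unknowns have a solution with $\|z\|_\infty=z_{j^*}=1$ for some $j^*$. Reweight the law of $(X,Y)$ by $1+\sum_jz_jw_j$, which is nonnegative because the $w_j$ have disjoint supports. This preserves the law of $Y$ and all $K$ transport costs. The new law $\mathbb Q$ of $X$ therefore lies in $\mathfrak A$.

Let $\chi$ be smooth and compactly supported, equal to 1 on $U_{j^*}$ and to 0 on the other cubes. For $\ell(x)=c\,x_{i_{j^*}}\chi(x)\in\mathcal F_s$, property 2 gives
$$r\ge\mathbb E_{\mathbb Q}\ell-\mathbb E\ell(X)=c\,\mathbb E[w_{j^*}X_{i_{j^*}}]\ge cN^{-K/n}.\qquad∎$$
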